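# Computational Ambiguity in Data-Driven Routing of a Single Trip

Claude

*Autonomous unpublished manuscript*

Historical travel times may contain a reliable route that no efficient algorithm can find. We determine how much is lost for a single trip whose nonnegative, arbitrarily dependent arc times are given by scenarios. To each travel time distribution $G$ we attach a *computational ambiguity set* $\mathcal C(G)$, generated by three elementary rules. If some route has distribution $G$, then one linear program yields a random route whose distribution lies in $\mathcal C(G)$. This takes polynomial time on series-parallel networks. On general networks it takes quasi-polynomial time and yields a walk. Conversely, for every $F\in\mathcal C(G)$ it is NP-hard to tell whether some route has distribution $G$ or all routes have distributions close to $F$. Hence, unless NP = RP, the best polynomial-time guarantee on series-parallel networks is the worst-case expectation over $\mathcal C(G)$, for every nonnegative lower semicontinuous penalty, convex or not. For the lateness probability at distant deadlines, this guarantee is asymptotically Markov's bound divided by $e$. In particular, suppose that some route has a finite service fulfillment risk index at service level $\gamma$. To find a route that is on time with probability $\gamma$, it is necessary and sufficient, in the same setting, to stretch the deadline by a factor of $(1/e+o(1))/(1-\gamma)$ as $\gamma\to1$.

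*Key words:* data-driven routing, lateness probability, ambiguity set, hardness of approximation

## 1. Introduction

A carrier that promises on-time service must choose its routes before travel times are known. Data-driven models describe these times by a table of past days, which preserves the dependence among roads. Zhang et al. (2021) develop such a model for the Vehicle Routing Problem with Time Windows (VRPTW). They evaluate delays by a convex decision criterion, the Service Fulfillment Risk Index (SRI), and use a Wasserstein ambiguity set to guard against limited data.

Their experiments show that limited computation matters too. Most of their large instances can be solved only heuristically. On those instances, a search guided by the SRI often attains a lower lateness probability than the same search guided by the lateness probability itself. What a criterion delivers thus depends on what can be computed. If the data contain a good route, how good a route can an efficient algorithm be sure to find, and how does the answer depend on the criterion?

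The VRPTW is intractable even with known travel times. To isolate the difficulty caused by the data, we study one trip from a depot to a customer, for which the deterministic problem is a shortest path problem. We show that limited computation then acts exactly like an ambiguity set. The set is the same for all criteria, and the best attainable guarantee is a distributionally robust value over it.

### Related literature

The *lateness probability* is the classical criterion for routing under uncertainty (Kenyon and Morton 2003, Adulyasak and Jaillet 2016). Its non-convexity is one motive for the riskiness indices of Jaillet et al. (2016) and Zhang et al. (2019, 2021). For a single trip with independent arc times, Li and Yuan (2013) give an approximation scheme that slightly relaxes the deadline. Approximation schemes also exist when the number of scenarios is fixed (Papadimitriou and Yannakakis 2000).

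With *many scenarios*, problems are harder. Ota and Fukasawa (2025) establish strong NP-hardness of route pricing under demand scenarios. For the Conditional Value-at-Risk (CVaR) at level $\gamma$, minimizing the mean loses a factor of at most $1/(1-\gamma)$ (see, e.g., Goerigk et al. 2018). For the lateness probability, minimizing the mean gives Markov's bound.

The closest work concerns *norms of scenario costs*. Makarychev and Sviridenko (2014) analyze independent rounding for convex costs through a Poisson decoupling inequality. Li et al. (2024) obtain a polylogarithmic approximation of the min-max path in quasi-polynomial time. Their linear program bounds the cost of each subnetwork conditional on its being entered. Makarychev et al. (2024) treat $\ell_p$ norms for integer $p$, and Carlson et al. (2026) prove that their ratios are optimal on series-parallel networks of each fixed depth. A recent preprint (arXiv:2612.32283) takes up non-integer $p$. These results concern convex objectives, and they do not describe which travel time distributions are attainable.

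Our linear program refines that of Li et al. (2024), and we round it in the manner of Garg et al. (2000). Our hard networks have the layered form used by Carlson et al. (2026), which builds on Feige (1998). The main new ingredient is the construction of the travel times on these networks. It uses dependent rounding (Deville and Tillé 1998, Srinivasan 2001), ordinarily an algorithmic tool, inside the hardness proof. In form, the result resembles the theorem of Raghavendra (2008) that one relaxation is optimal for every constraint satisfaction problem. It does not need the Unique Games Conjecture.

### Contributions

The main results are as follows. All concern a single trip with nonnegative scenario travel times.

1. **An ambiguity set for limited computation:** We define $\mathcal C(G)$ and show that a random route with distribution in $\mathcal C(G)$ can be found whenever some route has distribution $G$ (Theorem 1). The running time is polynomial on series-parallel networks. On general networks it is quasi-polynomial, and the output may be a walk.

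2. **A matching converse for every distribution:** Every member of $\mathcal C(G)$ can be forced, to any fixed accuracy, on all routes of an NP-hard family of series-parallel instances (Theorem 2). This is our main theorem. It shows that the algorithm is optimal on these networks for every nonnegative lower semicontinuous penalty, unless NP = RP (Theorem 3).

3. **The threshold for the lateness probability:** For fixed $G$ with mean $\mu>0$, the largest probability over $\mathcal C(G)$ of missing a deadline $D$ is asymptotic to $\mu/(eD)$ as $D\to\infty$ (Theorem 4). Thus scenario data let an efficient planner improve on Markov's bound by a factor of $e$ asymptotically, and by no more in the worst case.

### Overview

Section 2 formulates the problem, and Section 3 introduces the computational ambiguity set. Section 4 presents the algorithm, and Section 5 establishes its optimality. Section 6 compares two decision criteria, and Section 7 concludes. All proofs appear in the electronic companion.

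### Notation

We write $[n]=\{1,\dots,n\}$ and $x^+=\max\{x,0\}$. Unless stated otherwise, measures are nonnegative and finitely supported on $\mathbb Q_+$ with rational weights, and Markov kernels are rational. A measure $\nu$ has mass $|\nu|$ and first moment $m(\nu)=\int t\,d\nu$. A *distribution* is a measure of mass one. We denote the point mass at $t$ by $\delta_t$, convolution by $*$, and the type-1 Wasserstein distance by $d_W$. This distance is convex under mixing and subadditive under convolution. Running times of randomized algorithms are expected running times.

## 2. Formulation of the Routing Problem

An instance consists of a directed network $(\mathcal N,\mathcal A)$, an origin, a destination, and $N$ equally likely scenarios. Parallel arcs are allowed. Arc $a$ takes time $\hat z_{a\omega}\in\mathbb Q_+$ in scenario $\omega\in[N]$. A *route* $R$ is a path from the origin to the destination. Its travel time and empirical distribution are

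$$T_\omega(R)=\sum_{a\in R}\hat z_{a\omega},\qquad G_R=\frac1N\sum_{\omega\in[N]}\delta_{T_\omega(R)}.$$

A *lottery* is a random route chosen independently of the scenario. Its distribution is the corresponding mixture of the $G_R$.

A network is *series-parallel* if it is built from single arcs by joining two networks in series or in parallel. The networks that arise during this construction are its *blocks*.

### Decision criteria

Given a penalty $f$, a route is evaluated by $\int f\,dG_R$. For a deadline $\overline\tau$, the penalty $\mathbb 1_{\{t>\overline\tau\}}$ gives the lateness probability and $(t-\overline\tau)^+$ gives the expected lateness duration. Capped and stepwise penalties are also included.

For a travel time $\tilde T$ and a service level $\gamma\in(0,1)$, the SRI of Zhang et al. (2021) under the empirical distribution is

$$\rho_\gamma(\tilde T-\overline\tau)=\min\{\alpha\ge0\mid \mathbb E[(\tilde T-\overline\tau+\alpha)^+]\le(1-\gamma)\alpha\},$$

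with $\min\emptyset=+\infty$. Recall that $\mathrm{CVaR}_\gamma(\tilde T)=\min_\beta\{\beta+\mathbb E[(\tilde T-\beta)^+]/(1-\gamma)\}$ (Rockafellar and Uryasev 2002). Substituting $\beta=\overline\tau-\alpha$ shows that

$$\rho_\gamma(\tilde T-\overline\tau)<+\infty\iff \mathrm{CVaR}_\gamma(\tilde T)\le\overline\tau. \tag{1}$$

### Service requirements

We next formalize the premise that the data contain a good route. A distribution $G'$ is a *spread* of $G$ if $G'=GK$ for a Markov kernel $K$ such that $K(t,\cdot)$ has mean $t$ for each $t$.

A *requirement* consists of a finite set $S\subset\mathbb Q_+$ and a nonempty polytope $\mathcal G$ of distributions on $S$, given by rational linear inequalities. A route *meets* the requirement if some spread of $G_R$ belongs to $\mathcal G$. In particular, it does so if $G_R\in\mathcal G$.

The simplest requirement is $\mathcal G=\{G\}$. Bounds on the expectations of continuous piecewise linear penalties can also be expressed this way. Let $S$ contain zero, the breakpoints, and an upper bound on all route times. Splitting each travel time between its two neighbors in $S$, with the mean preserved, leaves those expectations unchanged. An upper bound on the expected lateness duration is one example.

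## 3. Computational Ambiguity Set

The definition uses measures of mass at most one, including the zero measure.

**Definition 1 (Computational Ambiguity Set)** *The sets $\mathcal C(\nu)$, for $|\nu|\le1$, form the smallest family of sets of distributions that obeys the following rules.*

(i) Averaging: $\delta_{m(\nu)}\in\mathcal C(\nu)$.

(ii) Mixing: *If $F_1\in\mathcal C(\nu_1)$, $F_2\in\mathcal C(\nu_2)$, and $p\in(0,1)$ is rational, then*
$$pF_1+(1-p)F_2\in\mathcal C(p\nu_1+(1-p)\nu_2).$$

(iii) Adding: *If $F_1\in\mathcal C(\nu_1)$, $F_2\in\mathcal C(\nu_2)$, and $|\nu_1|+|\nu_2|\le1$, then*
$$F_1*F_2\in\mathcal C(\nu_1+\nu_2).$$

To interpret $\nu$, write the total travel time of a route on a token. Hand the token to one arc of the route, chosen with probability proportional to that arc's time. For a given part of the route, let $\nu(t)$ be the probability that this part holds the token and that the token reads $t$. Then $m(\nu)$ is the mean time of that part. These measures add over disjoint parts, and $|\nu|\le1$ because there is only one token. For the whole route, $\nu=G_R$.

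Let $Z_d$ be the size of generation $d$ in a branching process with $Z_0=1$ and $\mathrm{Binomial}(2,1/2)$ offspring.

**Proposition 1** *Let $G$ and $G'$ be distributions, and let $\mu=m(G)$.*

(i) Mean preservation: *$G\in\mathcal C(G)$, and every member of $\mathcal C(G)$ has mean $\mu$.*

(ii) Monotonicity: *If $G'$ is a spread of $G$, then $\mathcal C(G)\subseteq\mathcal C(G')$.*

(iii) Wasserstein stability: *For every $F\in\mathcal C(G)$ there is $F'\in\mathcal C(G')$ with $d_W(F,F')\le d_W(G,G')$.*

(iv) Branching: *For every $d$, the distribution of $\mu Z_d$ belongs to $\mathcal C(G)$.*

*Proof:* See EC.1.1.

**Example 1** Averaging gives $\delta_{3/4}\in\mathcal C(\frac34\delta_1)$ and $\delta_0\in\mathcal C(0)$. Mixing gives $F_1=\frac23\delta_{3/4}+\frac13\delta_0\in\mathcal C(\frac12\delta_1)$. Adding gives $F_1*F_1\in\mathcal C(\delta_1)$. Observe that no coupling of two variables with distribution $F_1$ has a sum that is always at most 1. A reduction that only hides a favorable coupling of these two summands therefore cannot exhibit a route of constant time 1. Section 5 overcomes this obstacle.

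## 4. Linear Programming Algorithm

Consider a series-parallel network. Let $o$ denote the whole network, and let $v_1,v_2$ be the two parts of a block $v$ that is not an arc. The variable $x_v$ represents the probability of entering $v$. The variable $y_{v\omega s}$ represents the probability that, in scenario $\omega$, block $v$ holds a token reading $s\in S$. We seek $\boldsymbol x,\boldsymbol y\ge\boldsymbol0$ such that

$$
\begin{aligned}
&x_o=1,\\
&x_{v_1}=x_{v_2}=x_v &&\text{for series blocks }v,\\
&x_{v_1}+x_{v_2}=x_v &&\text{for parallel blocks }v,\\
&y_{v\omega s}=y_{v_1\omega s}+y_{v_2\omega s} &&\text{for series and parallel blocks }v\text{ and all }\omega,s,\\
&\textstyle\sum_{s}s\,y_{a\omega s}=\hat z_{a\omega}x_a &&\text{for all arcs }a\text{ and all }\omega,\\
&\textstyle\sum_s y_{v\omega s}\le x_v &&\text{for all blocks }v\text{ and all }\omega,\\
&\textstyle\big(\frac1N\sum_\omega y_{o\omega s}\big)_{s\in S}\in\mathcal G.
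\end{aligned}\tag{2}
$$

A solution defines a lottery. Starting from $o$, enter both parts of a series block. In a parallel block $v$, enter exactly one part, choosing $v_i$ with probability $x_{v_i}/x_v$. All choices are independent.

**Theorem 1** *Given a series-parallel instance and a requirement, one can in polynomial time either conclude correctly that no route meets the requirement, or find $G\in\mathcal G$ and a lottery whose distribution belongs to $\mathcal C(G)$.*

*On a general network, the same holds for a lottery over origin–destination walks, with the running time multiplied by $|\mathcal N|^{O(\log|\mathcal N|)}$.*

*Proof:* See EC.1.2.

Removing cycles from a walk does not increase its time in any scenario. Note also that program (2) does not involve the penalty by which its output will be judged. Nor must the planner know the distribution of a good route in advance.

**Corollary 1** *Fix an integer $q\ge1$. Given a series-parallel instance and a rational horizon $H>0$, one can compute in polynomial time at most $q^q$ lotteries with the following property. For every route $R$ whose times are at most $H$, the distribution of one of these lotteries is within Wasserstein distance $2H/q$ of $\mathcal C(G_R)$.*

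*Proof:* See EC.1.3.

## 5. Optimality of the Algorithm

Our main result shows that every distribution allowed by Definition 1 is a real obstacle.

**Theorem 2** *Fix a distribution $G$, a member $F\in\mathcal C(G)$, and $\varepsilon>0$. On series-parallel instances it is NP-hard to distinguish the following two cases.*

(Yes) *Some route has $G_R=G$.*

(No) *Every route has $d_W(G_R,F)\le\varepsilon$.*

### Coupled and decoupled totals

The proof separates probability from complexity. A *scheme* consists of a finite set $\mathcal K$, positive integers $J$ and $Q$, and a function $c:\mathcal K^J\times[Q]^J\to\mathbb Q_+$. A *seed* is a uniform random element of $[Q]$.

The *coupled total* of the scheme uses independent seeds $U_1,\dots,U_J$, one for each level:

$$T^{\rm cp}=\sum_{\boldsymbol i\in\mathcal K^J}c(\boldsymbol i;U_1,\dots,U_J).$$

The *decoupled total* uses an independent seed $U[i_1,\dots,i_j]$ for every nonempty prefix:

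$$T^{\rm dc}=\sum_{\boldsymbol i\in\mathcal K^J}c\big(\boldsymbol i;U[i_1],U[i_1,i_2],\dots,U[i_1,\dots,i_J]\big).$$

**Proposition 2** *For every distribution $G$, every $F\in\mathcal C(G)$, and every $\varepsilon>0$, there is a scheme whose coupled total has distribution $G$ and whose decoupled total has a distribution within Wasserstein distance $\varepsilon$ of $F$.*

*Proof:* See EC.1.4.

The construction resolves the random choices that generate $F$ gradually, while keeping the total token probability equal to one. Two unresolved choices can offset each other until one of them is resolved. When only one choice remains, its effect is offset by rescaling the parts that are already settled. This rescaling has conditional mean one, so it disappears from the decoupled total by the law of large numbers. It is nonnegative because of the mass bound in Definition 1.

**Proposition 3** *Fix a scheme and $\varepsilon>0$. On series-parallel instances it is NP-hard to distinguish whether some route has the distribution of $T^{\rm cp}$ or every route has a distribution within Wasserstein distance $\varepsilon$ of that of $T^{\rm dc}$.*

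*Proof:* See EC.1.5.

Theorem 2 follows by applying Propositions 2 and 3 with accuracy $\varepsilon/2$.

### The optimal guarantee

**Theorem 3** *Fix a requirement and a lower semicontinuous penalty $f:\mathbb R_+\to\mathbb R_+$. Put*

$$V=\sup_{G\in\mathcal G}\ \sup_{F\in\mathcal C(G)}\int f\,dF,$$

*and consider series-parallel instances in which some route meets the requirement.*

(i) *A randomized polynomial-time algorithm returns a route $R$ with $\mathbb E[\int f\,dG_R]\le V$.*

(ii) *Unless NP = RP, no randomized polynomial-time algorithm guarantees $\mathbb E[\int f\,dG_R]\le V'$ for a constant $V'<V$.*

*If $f$ is nondecreasing, both statements hold on general networks with quasi-polynomial time in place of polynomial time. The assumption in* (ii) *then becomes that NP is not contained in randomized quasi-polynomial time.*

*Proof:* See EC.1.6.

## 6. Comparison of Decision Criteria

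Theorem 3 turns a question about algorithms into an extremal problem over $\mathcal C(G)$. We solve this problem asymptotically for the lateness probability. If $\mathcal C(G)$ contained all distributions with mean $\mu$, then the answer at a deadline $D>\mu$ would be Markov's bound $\mu/D$. The true value is smaller.

**Theorem 4** *There is an absolute constant $c_0$ such that, if $G$ is supported on $[0,b]$ and has mean $\mu$, then*

$$F([D,\infty))\le\frac{\mu}{D}\left(\frac1e+c_0\Big(\frac bD\Big)^{1/3}\right)\qquad\text{for all }F\in\mathcal C(G)\text{ and }D>0. \tag{3}$$

*Moreover, for every fixed $G$ with $\mu>0$,*

$$\lim_{D\to\infty}\ \frac D\mu\sup_{F\in\mathcal C(G)}F((D,\infty))=\frac1e. \tag{4}$$

*Proof:* See EC.1.7.

The reason for the constant is that, on scales much larger than $b$, every member of $\mathcal C(G)$ resembles a mixture of exponential distributions. Such a mixture cannot concentrate its mean just beyond the deadline.

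Now fix a rational service level $\gamma\in(0,1)$, and suppose that some route has a finite SRI for the deadline $\overline\tau>0$. Let $\kappa_I(\gamma)$ be the infimum of the factors $\kappa$ for which an efficient algorithm always finds a route with finite SRI for the deadline $\kappa\overline\tau$. Define $\kappa_P(\gamma)$ in the same way, except that the route found must have lateness probability at most $1-\gamma$.

**Corollary 2** *Let "efficient" mean randomized polynomial time on series-parallel networks, or randomized quasi-polynomial time on general networks. Under the corresponding assumption of Theorem 3,*

$$\kappa_I(\gamma)=\frac1{1-\gamma},\qquad\text{and}\qquad \kappa_P(\gamma)=\frac{1/e+o(1)}{1-\gamma}\quad\text{as }\gamma\to1.$$

*The second formula remains valid if nodes have earliest service times, early vehicles wait, and both criteria are applied to the service start time at the destination.*

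*Proof:* See EC.1.8.

The factor $1/(1-\gamma)$ is what the route of least mean time achieves for either criterion. For the SRI, therefore, scenario data do not improve the worst-case guarantee of an efficient planner. This half of the corollary needs only the branching distributions, and it is close in spirit to Carlson et al. (2026). For the non-convex lateness probability, the data are asymptotically worth a factor of $e$. Both statements concern worst-case networks that grow while $\gamma$ stays fixed, so they do not contradict the good empirical performance of the SRI.

## 7. Conclusion and Future Research

For a single trip with empirical travel times, the guarantees of efficient routing are described exactly by an ambiguity set that does not depend on the decision criterion. One linear program stays within this set, and each member of the set arises, to any accuracy, in an NP-hard family of instances.

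Two questions remain open. First, our algorithm for general networks takes quasi-polynomial time, and we do not know whether polynomial time suffices. Second, a route with several deadlines calls for a version of the theory for vectors of travel times. Our construction conserves a single quantity, the token probability, and it does not cover that case or the full VRPTW.

---

# Electronic Companion

## EC.1. Proofs of Analytical Results

Membership $F\in\mathcal C(G)$ is witnessed by a *derivation*. This is a finite binary tree in which each node $v$ carries a measure $\nu_v$ with $|\nu_v|\le1$ and a distribution $F_v$. The root carries $(G,F)$, and each leaf $\ell$ has $F_\ell=\delta_{m(\nu_\ell)}$. Every other node is a *mixing node* or an *adding node*, and is obtained from its children $v_1,v_2$ by the corresponding rule of Definition 1. Because mixing weights lie in $(0,1)$, every $\nu_v$ is supported within the support of $G$.

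### EC.1.1. Proof of Proposition 1

(i) Each rule preserves the identity $m(F_v)=m(\nu_v)$. Mixing the relations $\delta_t\in\mathcal C(\delta_t)$ gives $G\in\mathcal C(G)$.

(ii) and (iii) Take a derivation of $(G,F)$ and a kernel $K$ with $GK=G'$. Replace every $\nu_v$ by $\nu_vK$. This preserves masses, mixtures, and sums, so we obtain a derivation of some $F'\in\mathcal C(G')$. If $K$ preserves means, then the leaf values are unchanged and $F'=F$. This proves (ii).

For (iii), let $K$ come from the quantile coupling of $G$ and $G'$, which is rational and attains $d_W(G,G')$. Select leaves by descending from the root, taking both children of an adding node and one independently chosen child of a mixing node according to its weight. Let $x_\ell$ be the probability that leaf $\ell$ is selected. Then $\sum_\ell x_\ell\nu_\ell=G$, and the sum of the selected leaf values has distribution $F$. Using the same selection in both derivations gives

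$$d_W(F,F')\le\sum_\ell x_\ell\,|m(\nu_\ell K)-m(\nu_\ell)|\le\iint|s-t|\,K(t,ds)\,G(dt)=d_W(G,G').$$

(iv) Let $F_d$ be the distribution of $\mu Z_d$. Then $F_0=\delta_\mu\in\mathcal C(\delta_\mu)$. If $F_d\in\mathcal C(\delta_\mu)$, then $\frac12F_d+\frac12\delta_0\in\mathcal C(\frac12\delta_\mu)$. Adding two copies gives $F_{d+1}\in\mathcal C(\delta_\mu)$. Since $G$ is a spread of $\delta_\mu$, the claim follows from (ii). □

### EC.1.2. Proof of Theorem 1

*Step 1: A route that meets the requirement makes* (2) *feasible.* Let $G_RK\in\mathcal G$, where $K$ preserves means. Let $x_v$ indicate whether $R$ traverses $v$. For $a\in R$, put $\theta_{a\omega}=\hat z_{a\omega}/T_\omega(R)$, or $\theta_{a\omega}=1/|R|$ if $T_\omega(R)=0$. Put $\theta_{a\omega}=0$ for $a\notin R$. Define

$$y_{v\omega s}=K(T_\omega(R),s)\sum_{a\in v}\theta_{a\omega}.$$

The weights $\theta_{a\omega}$ sum to one and vanish outside $R$. This gives the last two constraints of (2). Also, $\sum_s s\,y_{a\omega s}=\theta_{a\omega}T_\omega(R)=\hat z_{a\omega}x_a$. The remaining constraints are immediate.

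*Step 2: Rounding stays within the ambiguity set.* Take a rational solution of (2) and fix $\omega$. For a block with $x_v>0$, put $\nu_{v\omega}=\sum_s(y_{v\omega s}/x_v)\delta_s$. This measure has mass at most one. Let $F_{v\omega}$ be the distribution of the time that the lottery spends in $v$ in scenario $\omega$, given that it enters $v$. We show by induction that $F_{v\omega}\in\mathcal C(\nu_{v\omega})$.

- For an arc, $m(\nu_{a\omega})=\hat z_{a\omega}$, so averaging applies.
- For a series block, the measures of the two parts add and their times are independent, so adding applies.
- For a parallel block, both $\nu_{v\omega}$ and $F_{v\omega}$ are mixtures with weights $x_{v_i}/x_v$. A part with $x_{v_i}=0$ has $y_{v_i\omega s}=0$ and can be ignored.

Mixing over $\omega$ shows that the lottery's distribution belongs to $\mathcal C(G)$, where $G=\frac1N\sum_\omega\nu_{o\omega}\in\mathcal G$.

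*Step 3: General networks.* We use the standard midpoint recursion, as in Li et al. (2024) and Makarychev et al. (2024). For nodes $k$ and $l$, let $H_0(k,l)$ consist of all arcs from $k$ to $l$ in parallel, together with a dummy arc of zero time if $k=l$. Let $H_j(k,l)$ be the parallel composition, over all nodes $w$, of a fresh copy of $H_{j-1}(k,w)$ followed in series by a fresh copy of $H_{j-1}(w,l)$. Omit any $w$ for which one of the two is empty.

Each route of $H_j(k,l)$ describes a walk from $k$ to $l$ with the same scenario times, and every walk with at most $2^j$ arcs is so described. For $j=\lceil\log_2|\mathcal N|\rceil$ this includes all paths. The network has at most $(|\mathcal A|+1)(2|\mathcal N|)^j$ arcs. We apply Steps 1 and 2 to it, with $k$ the origin and $l$ the destination. □

### EC.1.3. Proof of Corollary 1

Let $S=\{0,H/q,\dots,H\}$. For each of the first $q$ points of $S$, confine the distribution function at that point to one of the intervals $[(r-1)/q,r/q]$, $r\in[q]$. This covers the distributions on $S$ by at most $q^q$ polytopes. Since $d_W$ is the $L^1$ distance between distribution functions, each polytope has diameter at most $H/q$. Apply Theorem 1 to each of them.

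Splitting the times of $R$ between neighboring grid points gives a spread of $G_R$ at distance at most $H/q$. For a polytope containing this spread, the algorithm returns a lottery with distribution $F\in\mathcal C(G)$, where $d_W(G,G_R)\le2H/q$. Proposition 1(iii) completes the proof. □

### EC.1.4. Proof of Proposition 2

Fix a derivation of $(G,F)$ with node set $\mathcal V$, and let $b$ be the largest atom of $G$. Let $J-1$ be the number of mixing nodes. For a mixing node $v$ and $p\in[0,1]$, put

$$\nu_v(p)=p\nu_{v_1}+(1-p)\nu_{v_2},\qquad F_v(p)=pF_{v_1}+(1-p)F_{v_2}.$$

*Step 1: Define a process that resolves the derivation.* Its state is a *frontier*. This consists of *open* mixing nodes $v$, each with a current weight $p_v\in(0,1)$, and *reached* leaves $\ell$, each with a share $h_\ell\ge0$. To *enter* a node means the following.

- Entering a leaf $\ell$ makes it reached, with $h_\ell=|\nu_\ell|$.
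- Entering a mixing node opens it, with its weight from the derivation.
- Entering an adding node enters both of its children.

We begin by entering the root. We shall maintain the invariant

$$\sum_{v\text{ open}}|\nu_v(p_v)|+\sum_{\ell\text{ reached}}h_\ell=1, \tag{EC.1}$$

which holds initially because $|G|=1$. Each of rounds $1,\dots,J-1$ proceeds according to the number of open nodes.

*Case 1: At least two nodes are open.* Take the first two, $v$ and $w$, in a fixed order. The function $|\nu_v(p)|+|\nu_w(p')|$ is affine in $(p,p')$. It is therefore constant on some line with rational direction through $(p_v,p_w)$. This line meets the boundary of the unit square in two points, and $(p_v,p_w)$ lies strictly between them. Move to one of the two points at random, with probabilities that preserve the expected position. At least one weight becomes 0 or 1. Shares are unchanged, and (EC.1) still holds.

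*Case 2: Exactly one node $v$ is open.* Replace $p_v$ by 1 with probability $p_v$, and by 0 otherwise. Let $r$ and $r'$ be the values of $|\nu_v(p_v)|$ before and after this change. If $r<1$, multiply every existing share by

$$\frac{1-r'}{1-r}.$$

This factor is nonnegative because both children have mass at most one. It has conditional mean one, and it restores (EC.1). If $r=1$, then both children have mass one. In that case $r'=1$ and we leave the shares unchanged.

*Case 3: No node is open.* Nothing happens.

At the end of the round, close each open node whose weight has become 1 or 0, and enter its first or second child, respectively. This preserves (EC.1).

Each round in Case 1 or 2 closes a mixing node, so none is open after $J-1$ rounds. In round $J$, draw a reached leaf $L$ with probabilities $h_\ell$, and then draw $X$ from $\nu_L/|\nu_L|$. A leaf of mass zero always has share zero, so this is well defined.

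The process has finitely many histories, and all its transition probabilities are rational. For a common denominator $Q$, round $j$ can therefore be driven by a seed $u_j\in[Q]$. The frontier just before round $j$ depends only on $\boldsymbol u_{<j}=(u_1,\dots,u_{j-1})$.

*Step 2: Find the distribution of $X$.* Once a leaf $\ell$ is reached, its share is a martingale starting at $|\nu_\ell|$. Given the history up to the moment when $\ell$ is reached, we therefore have

$$\mathbb P[L=\ell,\ X=t\mid\text{history}]=\nu_\ell(t)\qquad\text{for all }t. \tag{EC.2}$$

Now consider the measure $\sum_{v\text{ open}}\nu_v(p_v)+\sum_{\ell\text{ reached}}\nu_\ell$. It starts at $G$. Closing and entering nodes leave it unchanged, and weight updates preserve its conditional expectation. Hence $\sum_\ell\mathbb P[\ell\text{ is reached}]\,\nu_\ell=G$. By (EC.2), $X$ has distribution $G$. In particular, $0\le X\le b$ for every sequence of seeds.

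*Step 3: Define the scheme.* Let $M$ be a positive integer and put $\mathcal K=\mathcal V\times[M]$. Run the process with seeds $\boldsymbol u$. For each $j\in[J]$, exactly one node $v^j$ of the frontier before round $j$ is $L$ or an ancestor of $L$. Let $j^*$ be the first index with $v^{j^*}=L$. The $M$ *addresses* of this run are the following elements of $\mathcal K^J$:

$$\big((v^1,1),\dots,(v^{j^*-1},1),\ (L,a),\ (L,1),\dots,(L,1)\big),\qquad a\in[M].$$

Put $c(\boldsymbol i;\boldsymbol u)=X/M$ if $\boldsymbol i$ is one of these addresses, and $c(\boldsymbol i;\boldsymbol u)=0$ otherwise. The coupled total equals $X$, so it has distribution $G$.

*Step 4: Analyze the decoupled total.* Fix $j$ and a history $\boldsymbol u_{<j}$. Call a node of the frontier before round $j$ *active* if it is open, or if it is a leaf appearing in the frontier for the first time. The *target* of an active node $v$ is $F_v(p_v)$ in the first case and $\delta_{m(\nu_v)}$ in the second.

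Let $v$ be active. Each earlier frontier contains exactly one node that is $v$ or an ancestor of $v$. These nodes determine a prefix $\boldsymbol\pi=((v^1,1),\dots,(v^{j-1},1))$. Define

$$Y(v,j,\boldsymbol u_{<j})=\sum_{\boldsymbol i}c\big(\boldsymbol i;\ \boldsymbol u_{<j},\ U[i_1,\dots,i_j],\dots,U[i_1,\dots,i_J]\big),$$

where the sum runs over all $\boldsymbol i$ that begin with $\boldsymbol\pi$ and have $i_j\in\{v\}\times[M]$. Let $n_v$ be the number of leaves in the subtree of $v$. We prove by backward induction on $j$ that

$$\text{the distribution of }Y(v,j,\boldsymbol u_{<j})\text{ is within }n_vb/\sqrt M\text{ of the target of }v. \tag{EC.3}$$

Suppose first that $v$ is a leaf, which is the only possibility when $j=J$. Only the $M$ indices $(\boldsymbol\pi,(v,a),(v,1),\dots,(v,1))$ can contribute. They use disjoint sets of seeds in rounds $j,\dots,J$. Thus $Y$ is the average of $M$ independent copies of $X\mathbb 1_{\{L=v\}}$, each conditional on $\boldsymbol u_{<j}$. These copies lie in $[0,b]$, and they have mean $m(\nu_v)$ by (EC.2). Hence $\mathbb E|Y-m(\nu_v)|\le b/\sqrt M$.

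Suppose next that $v$ is open. Only indices with $i_j=(v,1)$ can contribute. Condition on the value $u_j$ of the seed $U[\boldsymbol\pi,(v,1)]$, and let $p'_v$ be the weight of $v$ after the update in round $j$. By the definition of addresses,

$$Y(v,j,\boldsymbol u_{<j})=\sum_wY(w,j+1,\boldsymbol u_{\le j}),$$

where $w$ runs over the nodes of the next frontier that equal or descend from $v$. All these nodes are active. The summands use disjoint sets of seeds, so they are conditionally independent.

The convolution of their targets is $F_v(p'_v)$. Indeed, either $v$ stays open and is the only such node, or the nodes $w$ result from entering the child selected by $p'_v\in\{0,1\}$. Also, $\sum_wn_w\le n_v$. By induction and the subadditivity of $d_W$, the conditional distribution of $Y$ is within $n_vb/\sqrt M$ of $F_v(p'_v)$.

The function $F_v(p)$ is affine in $p$, and $p'_v$ has conditional mean $p_v$. Averaging over $u_j$ and using the convexity of $d_W$ proves (EC.3).

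Finally, $T^{\rm dc}$ is the sum of the independent variables $Y(w,1,\emptyset)$ over the initial frontier, and their targets convolve to $F$. Its distribution is therefore within $|\mathcal V|b/\sqrt M$ of $F$. It suffices to take $M\ge(|\mathcal V|b/\varepsilon)^2$. □

### EC.1.5. Proof of Proposition 3

We use the following form of the label cover theorem (Arora et al. 1998, Raz 1998; see Feige 1998 for regularity).

> For every $\delta>0$ there are finite sets $\Sigma$ and $\Sigma'$ for which the following problem is NP-hard. The input is a bipartite multigraph with sides $\mathcal L$ and $\mathcal R$, in which all vertices of $\mathcal R$ have the same degree $\Delta\ge1$, together with a map $\pi_e:\Sigma\to\Sigma'$ for each edge $e$. Labelings $A:\mathcal L\to\Sigma$ and $B:\mathcal R\to\Sigma'$ *satisfy* an edge $e=(q,w)$ if $\pi_e(A(q))=B(w)$. One must distinguish whether some labelings satisfy every edge or all labelings satisfy at most a fraction $\delta$ of the edges.

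Put $k=|\mathcal K|$. We choose $\delta$ at the end, as a function of the scheme and $\varepsilon$ only.

*Step 1: Construct the network.* Let $H_0$ be a single arc. To obtain $H_j$, join in series one block for each $q\in\mathcal L$. Each such block consists of parallel copies of $H_{j-1}$, one for each $\sigma\in\Sigma$.

The arcs of $H_J$ are indexed by sequences $((q_1,\sigma_1),\dots,(q_J,\sigma_J))$, listed from the outermost level inward. A route amounts to a family of functions $A_j:\mathcal L^j\to\Sigma$, $j\in[J]$. For each $(q_1,\dots,q_J)$ it uses exactly one arc, namely the arc with $\sigma_j=A_j(q_1,\dots,q_j)$ for all $j$.

*Step 2: Construct the scenarios.* Independently for each level $j$, draw a uniform vertex $w_j\in\mathcal R$. Then draw independent uniform edges $e_{j,i}$, $i\in\mathcal K$, incident to $w_j$. Let $q_{j,i}$ be the endpoint of $e_{j,i}$ in $\mathcal L$. Independently of these draws, take an independent seed $W[\boldsymbol\beta]$ for every nonempty string $\boldsymbol\beta$ over $\Sigma'$ of length at most $J$.

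In the resulting scenario, the time of arc $((q_1,\sigma_1),\dots,(q_J,\sigma_J))$ is

$$\sum_{\boldsymbol i:\ q_{j,i_j}=q_j\ \forall j}c\big(\boldsymbol i;W[\beta_1],W[\beta_1,\beta_2],\dots,W[\beta_1,\dots,\beta_J]\big),\qquad\text{where }\beta_j=\pi_{e_{j,i_j}}(\sigma_j).$$

There are $(|\mathcal L||\Sigma|)^J$ arcs. The scenarios are equally likely, and their number is $(|\mathcal R|\Delta^k)^J$ times a constant. The construction therefore takes polynomial time.

For a given route, define the *color* of a prefix by

$$\beta(i_1,\dots,i_j)=\pi_{e_{j,i_j}}\big(A_j(q_{1,i_1},\dots,q_{j,i_j})\big).$$

Each $\boldsymbol i$ contributes to exactly one arc of the route. Hence the route's time is

$$\sum_{\boldsymbol i\in\mathcal K^J}c\big(\boldsymbol i;\ W[\beta(i_1)],\ W[\beta(i_1),\beta(i_1,i_2)],\ \dots\big). \tag{EC.4}$$

*Step 3: The satisfiable case.* Let $A$ and $B$ satisfy every edge, and take $A_j(q_1,\dots,q_j)=A(q_j)$. Every prefix of length $j$ then has color $B(w_j)$. Given the vertices and edges drawn, all terms of (EC.4) use the same $J$ independent seeds. The route thus has the distribution of $T^{\rm cp}$.

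*Step 4: The other case.* Fix any route, a possibly empty prefix $(i_1,\dots,i_{j-1})$, and two distinct extensions $i,i'\in\mathcal K$. Condition on the draws at levels $1,\dots,j-1$. Then

$$A(\cdot)=A_j(q_{1,i_1},\dots,q_{j-1,i_{j-1}},\cdot)$$

is a fixed labeling of $\mathcal L$. Let $P_w(\beta)$ be the fraction of edges $e=(q,w)$ at $w$ with $\pi_e(A(q))=\beta$. The two extensions have the same color with probability

$$\mathbb E_w\Big[\sum_\beta P_w(\beta)^2\Big]\le\mathbb E_w\Big[\max_\beta P_w(\beta)\Big]\le\delta.$$

The last inequality holds because the middle expression is the fraction of edges satisfied by $A$ and the best labeling of $\mathcal R$.

By a union bound, with probability at least $1-Jk^{J+1}\delta$ no two extensions of any prefix share a color. This event is independent of the seeds. When it occurs, distinct prefixes have distinct color strings, so (EC.4) has the conditional distribution of $T^{\rm dc}$.

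Both (EC.4) and $T^{\rm dc}$ lie in $[0,k^J\max c]$. The Wasserstein distance between their distributions is therefore at most $Jk^{2J+1}\delta\max c$. We choose $\delta$ so that this is at most $\varepsilon$. □

### EC.1.6. Proof of Theorem 3

For (i), draw a route from the lottery of Theorem 1. On a general network, also remove cycles, which cannot increase a nondecreasing penalty.

For (ii), we may assume that $V'\ge0$. Choose $G\in\mathcal G$, $F\in\mathcal C(G)$, and $V''$ with $V'<V''<\int f\,dF$. Because $f$ is nonnegative and lower semicontinuous, the map $F'\mapsto\int f\,dF'$ is lower semicontinuous in $d_W$. Hence there is a rational $\varepsilon>0$ such that $d_W(F',F)\le\varepsilon$ implies $\int f\,dF'>V''$.

Run the supposed algorithm on an instance from Theorem 2. Accept if it returns a route with $d_W(G_R,F)>\varepsilon$, a condition that can be checked in polynomial time. A No instance is never accepted. On a Yes instance, Markov's inequality shows that $\int f\,dG_R\le V''$ with probability at least $1-V'/V''>0$, and in that event we accept.

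Stopping the algorithm after a suitable constant multiple of its time bound retains half of this probability. Repetition then places NP in RP. The argument for quasi-polynomial time is the same. □

### EC.1.7. Proof of Theorem 4

By scaling, assume that $b=1$. Fix a derivation of $(G,F)$ and put $m_v=m(\nu_v)$. Then $m_v\le|\nu_v|\le1$ at every node.

*Step 1: Introduce comparison functions.* Let $\mathcal P$ be the set of finite, possibly empty sums

$$\psi(\lambda)=\sum_r w_r\frac{a_r\lambda}{1+a_r\lambda},\qquad w_r>0,\quad a_r>0,\quad\sum_rw_r\le2, \tag{EC.5}$$

with real parameters. These are rational complete Bernstein functions (Schilling et al. 2012). The set $\mathcal P$ is convex. For real $\xi$, its members satisfy

$$|1-\psi(\mathrm i\xi)|\le1,\qquad|\psi(\mathrm i\xi)|\le\sqrt2\,\psi(|\xi|),\qquad|\psi(\mathrm i\xi)|\le\psi'(0)|\xi|. \tag{EC.6}$$

The first bound holds because $\psi(\mathrm i\xi)$ is a convex combination of zero and the points $2\mathrm ia_r\xi/(1+\mathrm ia_r\xi)$, all of which lie on the circle $|1-z|=1$. The other two hold term by term.

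For $\psi_1,\psi_2\in\mathcal P$, define

$$\psi_1\oplus\psi_2=\frac{\psi_1+\psi_2-\psi_1\psi_2}{1-\psi_1\psi_2/4}. \tag{EC.7}$$

Derivatives at zero add under this operation. We claim that $\psi=\psi_1\oplus\psi_2$ belongs to $\mathcal P$. This is clear if either function is zero.

Otherwise, each $\psi_i$ maps the open upper half-plane into itself and maps $[0,\infty)$ into $[0,2)$. The Möbius map $\Phi(z)=z/(1-z/2)$ is a bijection of the upper half-plane, and it maps $[0,2)$ onto $[0,\infty)$. Direct calculation gives $\psi=\Phi^{-1}(\Phi(\psi_1)+\Phi(\psi_2))$. Hence $\psi$ has the same two mapping properties, and $\psi(0)=0$.

A real rational function that maps the upper half-plane into itself has the form

$$\alpha+\beta\lambda-\sum_r\frac{s_r}{\lambda-t_r},$$

with $\beta\ge0$, $s_r>0$, and real $\alpha$ and $t_r$ (Donoghue 1974). Since $\psi$ is bounded on $[0,\infty)$, we have $\beta=0$ and $t_r<0$. Using $\psi(0)=0$, we obtain the form (EC.5) with $a_r=1/|t_r|$ and $w_r=s_r/|t_r|$. Finally, $\sum_rw_r=\psi(\infty)\le2$. This proves the claim.

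*Step 2: Compare Fourier transforms.* Assign a function $\psi_v\in\mathcal P$ to every node as follows.

- At a leaf, put $\psi_v(\lambda)=m_v\lambda/(1+m_v\lambda/2)$.
- At a mixing node with weight $p$, put $\psi_v=p\psi_{v_1}+(1-p)\psi_{v_2}$.
- At an adding node, put $\psi_v=\psi_{v_1}\oplus\psi_{v_2}$.

Then $\psi_v'(0)=m_v$. Let $\chi_v(\xi)=\int e^{-\mathrm i\xi t}\,dF_v(t)$. We show by induction that, for all real $\xi$ and with $\lambda=|\xi|$,

$$|\chi_v(\xi)-1+\psi_v(\mathrm i\xi)|\le\lambda\big(m_v\lambda-\psi_v(\lambda)\big). \tag{EC.8}$$

At a leaf, put $\theta=m_v\lambda\le\lambda$. We have $1-\psi_v(\mathrm i\xi)=\exp(-2\mathrm i\arctan(m_v\xi/2))$. The left side of (EC.8) is therefore at most $\min\{\theta^3/12,2\}$. The right side equals $\lambda\theta^2/(2+\theta)$, which is at least $\theta^3/(2+\theta)$. This is at least $\theta^3/12$ when $\theta\le10$, and it exceeds 2 when $\theta>10$.

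At a mixing node, (EC.8) follows from the triangle inequality.

At an adding node, abbreviate the three functions as $\psi,\psi_1,\psi_2$, and note that $\chi_v=\chi_{v_1}\chi_{v_2}$. By the first bound in (EC.6), replacing both factors $\chi_{v_i}(\xi)$ by $1-\psi_i(\mathrm i\xi)$ changes the product by at most the sum of the children's errors. Equation (EC.7) gives the identities

$$(1-\psi_1)(1-\psi_2)-(1-\psi)=\tfrac14\psi_1\psi_2\psi,\qquad \psi_1+\psi_2-\psi=\psi_1\psi_2(1-\psi/4).$$

Using (EC.6), $m_v\le1$, and $\psi(\lambda)\le2$, we bound the additional error by

$$\tfrac14\big|\psi_1(\mathrm i\xi)\psi_2(\mathrm i\xi)\psi(\mathrm i\xi)\big|\le\tfrac\lambda2\psi_1(\lambda)\psi_2(\lambda)\le\lambda\big(\psi_1(\lambda)+\psi_2(\lambda)-\psi(\lambda)\big).$$

Adding the children's bounds gives (EC.8). At the root we conclude, dropping subscripts, that

$$|1-\chi(\xi)-\psi(\mathrm i\xi)|\le\mu\xi^2,\qquad\text{where }\sum_rw_ra_r=\mu. \tag{EC.9}$$

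*Step 3: Bound the tail.* Fix a smooth function $h:\mathbb R\to[0,1]$ that equals 0 on $(-\infty,0]$ and 1 on $[1,\infty)$. Write $h'(s)=\int k(\xi)e^{-\mathrm i\xi s}d\xi$, where $k$ is a Schwartz function, and put $c_1=\int|\xi k(\xi)|\,d\xi$.

For $0<\eta<D$, let $g(t)=h((t-D+\eta)/\eta)$. Since $g(0)=0$, integrating $g'$ gives

$$g(t)=\int\frac{1-e^{-\mathrm i\xi t}}{\mathrm i\xi}\,e^{\mathrm i\xi(D-\eta)}k(\eta\xi)\,d\xi.$$

Let $E$ be a standard exponential random variable. Then $\mathbb E[1-e^{-\mathrm i\xi aE}]=\mathrm ia\xi/(1+\mathrm ia\xi)$. Fubini's theorem and (EC.9) yield

$$\Big|\int g\,dF-\sum_rw_r\,\mathbb E[g(a_rE)]\Big|\le\mu\int|\xi|\,|k(\eta\xi)|\,d\xi=\frac{c_1\mu}{\eta^2}.$$

We have $\mathbb 1_{\{t\ge D\}}\le g(t)\le\mathbb 1_{\{t>D-\eta\}}$, and $e^{-x/a}\le a/(ex)$ for all $x,a>0$. Therefore

$$F([D,\infty))\le\sum_rw_re^{-(D-\eta)/a_r}+\frac{c_1\mu}{\eta^2}\le\frac{\mu}{e(D-\eta)}+\frac{c_1\mu}{\eta^2}.$$

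For $D\ge8$, take $\eta=D^{2/3}\le D/2$. The right side is then at most $(\mu/D)(1/e+(1+c_1)D^{-1/3})$. For $D<8$, use Markov's inequality. This proves (3) with $c_0=2+c_1$.

*Step 4: Show that the constant is attained.* We use the theorems of Kolmogorov and Yaglom (see Kesten et al. 1966). For a critical branching process with offspring variance $\sigma^2\in(0,\infty)$, they state that $\mathbb P[Z_d>0]\sim2/(\sigma^2d)$, and that $2Z_d/(\sigma^2d)$, conditional on $Z_d>0$, converges in distribution to a standard exponential variable. Here $\sigma^2=1/2$. Taking $d=\lceil4x\rceil$ gives

$$x\,\mathbb P[Z_{\lceil4x\rceil}>x]\to1/e\qquad\text{as }x\to\infty. \tag{EC.10}$$

Put $x=D/\mu$ and apply Proposition 1(iv). Together with (3), this proves (4). □

### EC.1.8. Proof of Corollary 2

Scale time so that $\overline\tau=1$, and put $\Gamma=1/(1-\gamma)$. By (1), some route has a travel time $\tilde T$ with $\mathrm{CVaR}_\gamma(\tilde T)\le1$. The minimum defining CVaR is attained at a $\gamma$-quantile $\beta$ of $\tilde T$, and $0\le\beta\le1$. Hence

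$$\mathbb E[\tilde T]\le1,\qquad \mathbb E[(\tilde T-1)^+]\le\mathbb E[(\tilde T-\beta)^+]\le1/\Gamma. \tag{EC.11}$$

*The value of $\kappa_I$.* The route of least mean time has mean at most 1. Taking $\beta=0$ shows that its CVaR is at most $\Gamma$. Thus $\kappa_I\le\Gamma$.

Conversely, choose $d$ with $\mathbb P[Z_d>0]\le1/\Gamma$, so that $\mathrm{CVaR}_\gamma(Z_d)=\Gamma$. Apply Theorem 2 with $G=\delta_1$ and with $F$ the distribution of $Z_d$. A Yes instance has a route with SRI zero. Since CVaR is $\Gamma$-Lipschitz in $d_W$, every route of a No instance has CVaR at least $\Gamma(1-\varepsilon)$. For small $\varepsilon$, an algorithm attaining a factor $\kappa<\Gamma$ would distinguish the two cases, as in EC.1.6.

*The upper bound on $\kappa_P$.* Fix $c>1/e$. Let $S=\{0,1,H\}$, where $H>1$ is a rational upper bound on all route times. Let $\mathcal G$ consist of the distributions on $S$ with mean at most 1 and expected excess over 1 at most $1/\Gamma$. By (EC.11), some route meets this requirement. Theorem 1 therefore gives a lottery with distribution $F\in\mathcal C(G)$ for some $G\in\mathcal G$.

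Let $G'$ be obtained from $G$ by moving the mass at $H$ to 1, so that $d_W(G,G')\le1/\Gamma$. By Proposition 1(iii), some $F'\in\mathcal C(G')$ has $d_W(F,F')\le1/\Gamma$. Under an optimal coupling of $F$ and $F'$, the two variables differ by more than $\sqrt\Gamma$ with probability at most $\Gamma^{-3/2}$. Applying (3) with $b=1$ and $\mu\le1$, we obtain

$$F((c\Gamma,\infty))\le F'\big([c\Gamma-\sqrt\Gamma,\infty)\big)+\Gamma^{-3/2}\le\frac{1/(ec)+o(1)}{\Gamma},$$

uniformly over instances.

For large $\Gamma$, this is at most $(1-\zeta)/\Gamma$ for some $\zeta>0$ that depends only on $c$. By Markov's inequality, a route drawn from the lottery, with any cycles removed, has lateness probability at most $1/\Gamma$ with probability at least $\zeta$. We draw until this happens. Thus $\kappa_P\le c\Gamma$ for all large $\Gamma$.

*The lower bound on $\kappa_P$.* Fix $0<c<1/e$. By (EC.10), for large $\Gamma$ the distribution $F$ of $Z_{\lceil4c\Gamma\rceil}$ satisfies $F((c\Gamma,\infty))>1/\Gamma$. This strict inequality persists in a Wasserstein neighborhood of $F$. Theorem 2 with $G=\delta_1$ then rules out every factor $\kappa\le c\Gamma$.

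*Earliest service times.* Let $r$ be the largest earliest service time on a route with travel time $\tilde T$. The service start time at the destination lies between $\max\{\tilde T,r\}$ and $\tilde T+r$. A route with finite SRI therefore has $r\le1$ and satisfies (EC.11).

Delete all nodes whose earliest service time exceeds 1. In a series-parallel network, also delete the arcs that no longer lie on a route, which keeps the network series-parallel. Now apply the algorithm above. Waiting adds at most 1 to the stretch factor, which is negligible relative to $\Gamma$. The lower bound already holds without waiting. □
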